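# When Does the Majority Graph Suffice? A Dichotomy for Majority-Graph Rules with Incomplete Weighted Preferences and a Fixed Number of Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider elections with a fixed number of candidates in which weighted agents have revealed only part of their preferences, and the outcome depends only on the majority graph. Sequential majority voting, with a known or an uncertain agenda, is one example. For every property of majority graphs, and every class of partial ballots allowed alongside complete votes, we prove that deciding whether some completion has the property is either polynomial or NP-complete. A finite test tells which. When the total weight is odd and all partial orders are allowed, we prove more: either the incomplete majority graph always gives the correct answer, or the problem is NP-complete. In this setting, determining strong possible winners becomes coNP-complete at five candidates, and determining fair strong possible winners at six. From seven candidates on, determining necessary winners is coNP-complete for every neutral and monotone majority-graph rule that selects only candidates who win under some agenda.

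## Introduction

Agents who take a decision by voting often reveal their preferences only in part. We would then like to know which candidates can still win and which are sure to win, since this tells us whether more preferences must be elicited.

Many voting rules look only at the results of pairwise majority comparisons. For these rules there is an attractive shortcut: record the comparisons that are already settled, and treat the others as free. Pini, Rossi, Venable and Walsh (2008) examined this shortcut for sequential majority voting with weighted agents. For weak and strong Condorcet winners, they showed that it is correct and gives polynomial algorithms. For weak possible winners, they showed that it is incorrect and that the problem is NP-complete. They left strong possible winners open, with and without a fairness condition on the agenda.

In this paper we show that this match between correctness and tractability is a general law. Fix the number of candidates and suppose that the total weight is odd. For *every* question about the final majority graph, either the shortcut is always correct or the question is NP-complete. Which case holds is decided by a pattern of two arcs that we call a corner.

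We also determine what happens when ties are possible, or when elicitation produces only ballots of a certain form. Then there are tractable questions that the majority graph cannot answer. We prove that a dichotomy still holds for every question and every class of ballots, and that one algorithm solves all the tractable cases.

Finally, for odd total weight, we apply these results to sequential majority voting. We settle the two open problems above for every fixed number of candidates, and we find all the agendas for which it is easy to decide when elicitation can stop. We also show that, with seven or more candidates, no neutral and monotone majority-graph rule selecting among the agenda winners avoids hardness.

## Background

**Preferences.** The set $\Omega$ has $m\ge3$ candidates and $E=\binom m2$ unordered pairs. The *arc* $ab$, with tail $a$ and head $b$, means that $a$ is preferred to $b$. A *ballot* is a strict partial order, viewed as a set of arcs, and a *ranking* is a total order. An *extension* of a ballot $B$ is a ranking that contains $B$. A pair, or an arc on it, is *open* in $B$ if $B$ does not order it. A *star* is a set of arcs with a common tail or a common head.

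We use two elementary facts.

- **(F1)** A set $D$ of arcs lies in an extension of $B$ iff $B\cup D$ is acyclic. We then call $D$ *consistent* with $B$. A star of open arcs is consistent, since a simple cycle could use only one of its arcs.
- **(F2)** We can pass from a ranking $\sigma$ to a ranking $\tau$ by swapping adjacent candidates, reversing each pair on which they disagree once and no other pair. Every ranking on the way contains $\sigma\cap\tau$.

**Profiles.** A *profile* $P$ gives each agent a ballot and a positive integer weight, written in binary. A *completion* replaces each ballot by an extension. The profile $U(P)$ replaces each agent of weight $w$ by $w$ agents of weight 1, whose ballots may be completed independently.

**Majority graphs.** A *graph* is a set of arcs with at most one on each pair, and a *tournament* has exactly one on each pair. The *majority graph* $M(P)$ contains $ab$ iff the ballots containing $ab$ carry more than half of the total weight. In a complete profile, the *margin* of $ab$ is the weight for $ab$ minus the weight for $ba$, and a pair with no arc is a *tie*.

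We write $G^D$ for the graph $G$ with the arcs $D\subseteq G$ reversed. We write $G\oplus X$ for $G$ with the arcs of $X$ imposed on their pairs. We also need the construction of McGarvey (1953) and Debord (1987).

- **(F3)** Any integer margins that all have the same parity can be produced by $O(m^2)$ weighted rankings, whose total weight has that parity.

Indeed, the rankings $a>b>x_1>\dots>x_{m-2}$ and $x_{m-2}>\dots>x_1>a>b$ together add 2 to the margin of $ab$ and affect no other pair. For odd margins, start from any one ranking.

**Sequential majority voting.** An *agenda* is a binary tree with one leaf for each candidate. At each internal node the winners of the two subtrees meet in a majority vote. The agenda is *fair* if the depths of its leaves differ by at most one.

In a tournament, a candidate wins under some agenda iff it reaches all the others by directed paths (Miller 1977; Lang et al. 2007). These candidates form the *top cycle*. They beat everyone outside it, and there are never exactly two of them. A *Condorcet winner* beats all the other candidates.

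Following Pini et al. (2008), $c$ is a *weak possible winner*, written $c\in WP(P)$, if it wins under some agenda in some completion. It is a *strong possible winner*, written $c\in SP(P)$, if every completion has an agenda under which it wins. Allowing only fair agendas in the latter definition gives $FSP(P)$. A *necessary winner* of a rule is selected by that rule in every completion.

## Questions, ballot formats, and corners

All these notions are instances of one problem.

**Definition 1.** A *question* is a set $\mathcal G$ of graphs on $\Omega$, and a *format* is a set $\mathcal L$ of ballots. A completion is *successful* if its majority graph is in $\mathcal G$. The problem $\Pi(\mathcal G,\mathcal L)$ asks whether a given profile, each of whose ballots is a ranking or a member of $\mathcal L$, has a successful completion. In the *tie-free setting*, $\mathcal G$ consists of tournaments and the total weight is odd.

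The sets $\Omega$, $\mathcal G$ and $\mathcal L$ are fixed, so the problem is in NP. To ask whether $c$ can win, we let $\mathcal G$ be the graphs in which it wins. To ask whether $c$ must win, we take the graphs in which it loses and negate the answer.

**Definition 2.** A nonempty set $D\subseteq G$ is *critical* at $G\in\mathcal G$ if $G^{D'}\notin\mathcal G$ for every nonempty $D'\subseteq D$. A *corner* is a critical set of two arcs with different tails and different heads.

Nonempty subsets of critical sets are critical. Also, if every two arcs of a set have the same tail or the same head, then the set is a star. Hence **$\mathcal G$ has no corner iff all its critical sets are stars.**

**Example 1.** Let $\mathcal G$ be the tournaments with $c$ in the top cycle. Take a cycle $ca,ab,bc$ whose members beat all other candidates. Reversing $ca$, $ab$ or both makes $a$ or $b$ a Condorcet winner. So $\{ca,ab\}$ is a corner.

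**Example 2.** Say that a set $\mathcal G$ of tournaments is *certified by stars* if each member contains a star such that all tournaments containing this star are in $\mathcal G$. A critical set must lie within the star, so there is no corner. Being a Condorcet winner is certified by stars, and so is failing to be one.

## Comparing profiles and majority graphs

We first show that corners are the only reason why the majority graph can give a wrong answer.

**Theorem 1.** *In the tie-free setting, with arbitrary ballots, the following are equivalent.*

1. *$\mathcal G$ has no corner.*
2. *Every profile $P$ has a successful completion iff some member of $\mathcal G$ contains $M(P)$.*
3. *Every profile $P$ has a successful completion iff $U(P)$ has one.*

**Proof:** *(1 implies 2.)* The majority graph of a completion contains $M(P)$, which gives one direction.

Suppose now that some member of $\mathcal G$ contains $M(P)$. Enlarge the ballots as far as possible while keeping this property. Call the resulting profile $Q$, and let $T\in\mathcal G$ contain $M(Q)$. If $Q$ is complete, then $M(Q)=T$ and we are done. So assume that some ballot $B$ of $Q$ has an open pair $\{x,y\}$.

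Call an arc $ab$ *addable* to a ballot if it is open there and adding it alone leaves the ballot transitive. We claim that some arc $ab$ addable to $B$ satisfies $a\ge x$ and $y\ge b$ in $B$. Among the open arcs with these two properties, choose one that maximizes the number of candidates below $a$ plus the number above $b$. If $a'>a$ then $a'>b$, since otherwise $a'b$ would be open and a better choice. Likewise, $b>b'$ implies $a>b'$. Thus $ab$ is addable.

Let
$$D=\{ba : ab\text{ is addable to some ballot of }Q\}.$$
Adding such an arc $ab$ to its ballot changes $M(Q)$ at most by adding $ab$. By the maximality of $Q$, the graph $M(Q)$ therefore has no arc on $\{a,b\}$, and no member of $\mathcal G$ contains $M(Q)\cup\{ab\}$. It follows that $D\subseteq T$, and that reversing any nonempty subset of $D$ takes $T$ out of $\mathcal G$. So $D$ is critical, and hence a star.

By (F1), some extension $\pi$ of $B$ contains all the arcs of $D$ that are open in $B$. By the claim, $\pi$ has $y\ge b>a\ge x$ for some $a$ and $b$. Exchanging the roles of $x$ and $y$ shows that $\pi$ also has $x>y$. This is a contradiction.

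*(2 implies 3.)* We have $M(P)=M(U(P))$.

*(3 implies 1.)* Let $\{ab,uv\}$ be a corner at $T$. Let $B$ consist of $bu$ and $va$, omitting either one if its ends coincide. Both corner arcs are open in $B$, but no extension contains both. Choose extensions $\rho\ni ab$ and $\rho'\ni uv$.

Let $P$ have one agent with ballot $B$ and weight 2. By (F3), add rankings so that splitting this agent into one vote $\rho$ and one vote $\rho'$ gives margin 1 to the corner arcs and margin 5 to the other arcs of $T$. Then $U(P)$ has a successful completion. However, every completion of $P$ reverses at least one corner arc and no other arc of $T$, so it is unsuccessful. $\Box$

When the majority graph fails, one might hope to replace it by a slightly richer summary of the votes. Call a summary of a profile *sufficient* if it determines the answer after any further complete votes are added.

**Theorem 2.** *In the tie-free setting, with arbitrary ballots, profiles of weight at most $W$ have sufficient summaries of $O(m^2\log W)$ bits if $\mathcal G$ has no corner. Otherwise $\Omega(\sqrt W)$ bits are needed. Here only the final total weight is required to be odd.*

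**Proof:** Without a corner, Theorem 1 lets us store just the total weight and the weight for each arc.

With a corner, take $T,B,\rho,\rho'$ as above. For a set $I\subseteq\{q+1,\dots,2q\}$, create an agent with ballot $B$ and weight $2i$ for each $i\in I$. Given $t$, add rankings so that both corner arcs have margin 1 when weight $2t$ votes $\rho$ and the rest votes $\rho'$. Give the other arcs of $T$ margins too large to overturn.

No agent with ballot $B$ can support both corner arcs. So a successful completion exists iff $t$ is a subset sum of $I$. For $q<t\le2q$ this means $t\in I$. Distinct sets with the same sum therefore need distinct summaries. Some sum is shared by at least $2^q/(2q^2+1)$ sets, and all these profiles have weight at most $4q^2$. $\Box$

## Complexity of determining winners

We now allow any question and any format, with or without ties.

A *configuration* for a ballot $B$ consists of two extensions $\rho,\rho'$ of $B$, a graph $G\in\mathcal G$, and a set $F$ of pairs. We require that $F$ contain all the ties of $G$, and at least one pair on which $\rho$ and $\rho'$ disagree. Intuitively, $F$ is the set of close contests. We use the following terms.

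- $\Delta$ is the set of pairs of $F$ on which $\rho$ and $\rho'$ disagree, and $S=F\setminus\Delta$.
- For an extension $\pi$ of $B$, $\mathrm{dev}(\pi)$ is the set of arcs of $\pi\setminus\rho$ on pairs of $S$.
- A *breach* is a union of sets $\mathrm{dev}(\pi)$. The empty set is a breach.
- An *outcome* $(X,O)$ consists of a breach $X$ and an orientation $O$ of all the pairs of $\Delta$. It is *successful* if $G\oplus X\oplus O\in\mathcal G$.

**Definition 3.** A configuration is a *trap* in either of the following cases.

- (a) No outcome is successful.
- (b) $\Delta$ has exactly two pairs, on which $G$ has arcs $e\in\rho$ and $e'\in\rho'$. The only successful outcome is $(\emptyset,\{e,e'\})$. No extension $\pi$ of $B$ with $\mathrm{dev}(\pi)=\emptyset$ contains both $e$ and $e'$.

There are finitely many configurations, so the existence of a trap can be tested.

**Theorem 3.** *Fix any set of candidates, question $\mathcal G$ and format $\mathcal L$. If some ballot of $\mathcal L$ has a trap, then $\Pi(\mathcal G,\mathcal L)$ is NP-complete. Otherwise it is in P. The same holds in the tie-free setting.*

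We prove this through three lemmas.

### Ballots with traps

**Lemma 1.** *If $B$ has a trap, then $\Pi(\mathcal G,\{B\})$ is NP-hard. If the graph of the trap is a tournament, this holds with odd total weight.*

**Proof:** We reduce from number partitioning. Given positive integers $k_1,\dots,k_n$ with sum $2k$, we must decide whether some of them sum to $k$.

For each $i$, create an agent with ballot $B$ and weight $2k_i$. Let $\varepsilon=1$ if $G$ is a tournament, and $\varepsilon=2$ otherwise. By (F3), add rankings so that, if weight $2k$ voted $\rho$ and weight $2k$ voted $\rho'$, the margins would be:

- $0$ on the ties of $G$;
- $\varepsilon$ on the arcs of $G$ on pairs of $F$;
- $8k+\varepsilon$ on the other arcs of $G$.

The total weight is odd when $\varepsilon=1$. A partition gives a completion with majority graph $G$.

Suppose that there is no partition, and take any completion. The arcs outside $F$ survive, since no margin moves by more than $8k$. On a pair of $\Delta$, the $n$ agents cannot split their weight evenly. The margin thus moves by at least 4, and the side with more of their weight wins. A pair of $S$ is unchanged if no agent deviates from $\rho$ on it. Otherwise the deviating arc wins.

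The majority graph is therefore $G\oplus X\oplus O$, where $X$ is the union of the agents' deviations. In case (a), it is not in $\mathcal G$. In case (b), success requires that $X=\emptyset$ and that each of $e,e'$ have more than half of the weight of the $n$ agents. Some agent then supports both without deviating, which is impossible. $\Box$

### Ballots without traps

The next lemma shows that, without a trap, a disagreement between agents with the same ballot can always be used to settle some close contests successfully.

Given a configuration, a *move* $(\sigma,\pi)$ replaces $\sigma\in\{\rho,\rho'\}$ by an extension $\pi$ of $B$. It *changes* the pairs on which $\sigma$ and $\pi$ disagree. The *effect* of a sequence of moves has one arc on each pair of $F$ that some move changes. This arc is taken from the new ranking of the first move that changes the pair.

**Lemma 2.** *If $B$ has no trap, every configuration for $B$ has a sequence of at most $E$ moves whose effect $Y$ is nonempty and satisfies $G\oplus Y\in\mathcal G$.*

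**Proof:** Since case (a) fails, some outcome is successful. Among the breaches in successful outcomes, choose $X$ maximal under inclusion. Let $S_0$ be the set of pairs of $S$ on which $X$ has no arc. Let $\mathcal A$ be the set of extensions of $B$ that agree with $\rho$ on $S_0$. It contains $\rho$ and $\rho'$. Call an orientation $O$ of $\Delta$ *good* if $(X,O)$ is successful.

*Claim. Suppose that $O$ is good and that $D\subseteq O$ lies in no member of $\mathcal A$. Then reversing some nonempty subset of $D$ gives another good orientation.*

We may take $D$ minimal. Each arc on $\Delta$ lies in $\rho$ or $\rho'$, so $D$ has two distinct arcs $e,e'$. Choose $\tau,\tau'\in\mathcal A$ containing $D\setminus\{e'\}$ and $D\setminus\{e\}$ respectively.

Consider the configuration with rankings $\tau,\tau'$ and graph $G'=G\oplus X\oplus O$, whose close contests are $S_0$ and the pairs of $D$. All ties of $G'$ lie in $S_0$. Among the close contests, $\tau$ and $\tau'$ disagree exactly on $e$ and $e'$. An extension that contained both arcs without deviating would be a member of $\mathcal A$ containing $D$. As this configuration is not a trap, it has a successful outcome $(X',O')\ne(\emptyset,\{e,e'\})$.

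Take extensions whose deviations in the new configuration form $X'$, and add their deviations in the original configuration to $X$. This gives an original breach $X''$. Since $X$ already opposes $\rho$ on all of $S\setminus S_0$, the set $X''$ consists of $X$ and the arcs of $X'$ on $S_0$. Hence
$$G'\oplus X'\oplus O'=G\oplus X''\oplus O'',$$
where $O''$ is $O$ with a subset of $D$ reversed. Maximality gives $X''=X$, so $X'$ has no arc on $S_0$. The reversed subset is then nonempty, and the claim follows.

We now build the sequence, using only new rankings from $\mathcal A$. Let $\Gamma$ be the set of pairs of $\Delta$ changed so far. We maintain a good orientation $O$ that agrees on $\Gamma$ with the effect of the moves so far. Initially $\Gamma$ is empty.

Suppose that $\Gamma\ne\Delta$. Call an arc $ab$ on $\Delta\setminus\Gamma$ *exposed* if some move $(\sigma,\pi)$ with $\pi\in\mathcal A$ turns $ab$ into $ba$ and changes no other pair of $\Delta\setminus\Gamma$.

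No $\tau\in\mathcal A$ contains all the exposed arcs. Indeed, $\tau$ disagrees on $\Delta\setminus\Gamma$ with some $\sigma\in\{\rho,\rho'\}$. Walk from $\sigma$ to $\tau$ as in (F2), which keeps us in $\mathcal A$. The first swap of a pair of $\Delta\setminus\Gamma$ exhibits an exposed arc that is not in $\tau$.

If $O$ contains all the exposed arcs, use the claim to reverse some of them. This does not alter $O$ on $\Gamma$. In either case, some exposed arc $ab$ now has $ba\in O$. Append its move. This adds one pair to $\Gamma$ and preserves the invariant.

Once $\Gamma=\Delta$, append for each arc of $X$ a move $(\rho,\pi)$ such that $\mathrm{dev}(\pi)$ contains this arc and is contained in $X$. All our moves change pairs of $S$ only into arcs of $X$. The effect is therefore $X\cup O$, and there are at most $|\Delta|+|X|\le E$ moves. $\Box$

We turn this into an algorithm. The *list* of a ballot consists of the agents holding it, in a fixed order of nondecreasing weight. In a completion, a *run* is a maximal stretch of a list whose agents receive the same ranking.

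**Lemma 3.** *There is a number $r$, depending only on $m$, with the following property. If no ballot of $P$ has a trap and $P$ has a successful completion, then it has one with at most $r$ runs in each list.*

**Proof:** The *slack* $s(p)$ of a pair $p$ is the absolute value of its margin. Choose a successful completion $R$ whose vector of slacks, sorted in nondecreasing order, is lexicographically largest.

Let $N$ be the number of ballots on $\Omega$, and set
$$C=m!\,N\,3^E,\qquad q=(E+1)(2E+2),\qquad K=2(C+1)4^q.$$
An agent is *heavy for $p$* if its weight is at least $s(p)/C$.

*Step 1: heavy agents rarely alternate.* Let $\rho,\rho'$ disagree on $p$. We show that no list has a subsequence of $K$ agents, all heavy for $p$, who vote alternately $\rho$ and $\rho'$ in $R$.

Suppose that the list of $B$ has one. Scanning it from the light end, form successive disjoint groups $H_1,\dots,H_q$, where $H_j$ has $(C+1)4^{j-1}$ agents. Its members vote $\rho$ if $j$ is odd and $\rho'$ if $j$ is even. The total weights $h_j$ of these groups satisfy
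$$h_1>s(p),\qquad h_{j+1}\ge4h_j.$$

Divide the groups into $E+1$ blocks of $2E+2$ consecutive groups. There are only $E$ slacks, so for some block $H_a,\dots,H_b$ no slack lies in $[h_a,h_b]$. Let $F$ be the set of pairs with slack below $h_a$. It contains $p$ and every tie.

Apply Lemma 2 to $\rho,\rho',M(R),F$, obtaining moves $(\sigma_j,\pi_j)$ with effect $Y$. For move $j$, take whichever of $H_{b-2j}$ and $H_{b-2j+1}$ votes $\sigma_j$, and switch all its members to $\pi_j$. Let $g_j$ be its weight. Then
$$4h_a\le g_j\le h_b/4,\qquad \sum_{i>j}g_i\le g_j/3.$$
There are three kinds of pairs.

- A pair of $F$ changed by no move keeps its margin.
- A pair of $F$ first changed by move $j$ gets margin at least $2g_j-2g_j/3-h_a>h_a$ in the direction of $\pi_j$.
- A pair outside $F$ has its margin altered by at most $8g_1/3\le2h_b/3$. It keeps its direction, and its slack remains above $h_b/3>h_a$.

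The new majority graph is $M(R)\oplus Y\in\mathcal G$. The multiset of slacks below $h_a$ has lost at least one element and gained none. This contradicts the choice of $R$.

It follows that, along a list, the agents heavy for $p$ change their vote on $p$ at most $K'=2K(m!)^2$ times. Otherwise there would be $K(m!)^2$ disjoint pairs of neighbours at which the vote changes. Of these, $K$ would show the same ordered pair of rankings, giving a forbidden subsequence.

*Step 2: rearranging the votes.* The *signature* of an agent consists of its ballot and its arcs in $R$ on the pairs for which it is heavy. There are at most $N3^E$ signatures. The agents heavy for a given pair form a final segment of each list. By Step 1, the signature thus changes at most $E(K'+1)$ times along a list.

Consider the agents with one signature. Suppose that they use rankings $\rho_1,\dots,\rho_t$ with total weights $W_1,\dots,W_t$. Lay these agents along a line in list order, as half-open intervals whose lengths are their weights. Cut the same line into half-open pieces of lengths $W_1,\dots,W_t$. Give an agent the ranking $\rho_i$ if its left endpoint lies in piece $i$. The total weight on each ranking changes by less than the largest weight of these agents.

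If these agents are heavy for $p$, all the $\rho_i$ agree on $p$, so its margin is unchanged. Otherwise their weights are below $s(p)/C$, and the margin changes by less than $m!\,s(p)/C$.

Do this for every signature. Every agent is heavy for a tie, so ties are preserved. The margin of any other pair $p$ changes by less than $s(p)$. Hence the majority graph is unchanged, and each list has at most $r=1+E(K'+1)+3^Em!$ runs. $\Box$

**Proof of Theorem 3:** The problem is in NP, and Lemma 1 gives hardness. A ranking has no configuration and hence no trap. So, if no ballot of $\mathcal L$ has a trap, Lemma 3 applies. We then try all completions with at most $r$ runs in each list. For $n$ agents there are $n^{O(rN)}$ of these, which is polynomial for fixed $m$. $\Box$

In particular, ballots that are tractable separately remain tractable when they occur together.

### Profiles without ties

In the tie-free setting, traps have a simpler description.

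**Theorem 4.** *If $\mathcal G$ consists of tournaments, then $B$ has a trap iff some critical set of arcs open in $B$ is inconsistent with $B$.*

**Proof:** Let $D$ be a minimal such set, critical at $G$. It has two distinct arcs $e,e'$. Choose extensions $\rho\supseteq D\setminus\{e'\}$ and $\rho'\supseteq D\setminus\{e\}$, and let $F$ be the pairs of $D$. Every outcome other than $(\emptyset,\{e,e'\})$ reverses a nonempty subset of $D$. So this is a trap of kind (b).

Conversely, take a trap. As $G$ has no ties, leaving it unchanged is a successful outcome, so the trap is of kind (b). Let $B^*$ be the transitive closure of $B$ together with the arcs of $\rho$ on $S$. Let $D_0$ consist of the arcs of $B^*\setminus B$ that are not implied by other arcs of $B^*$. They are open in $B$ and lie on $S$.

Reversing one arc $ab\in D_0$ leaves $B^*$ acyclic, so $\{ba\}$ is a breach. We must have $ab\in G$, since otherwise $(\{ba\},\{e,e'\})$ would be a second successful outcome. Unions of breaches are breaches, so $D_0\cup\{e,e'\}$ is critical. An extension of $B$ containing this set would contain $B^*$. It would then contain $e$ and $e'$ without deviating, which is impossible. $\Box$

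Two kinds of ballot are of special interest. A ballot $B$ is a *weak order* if $xy\in B$ implies $xz\in B$ or $zy\in B$, for every $z$. It ranks classes of candidates and leaves the order within each class open. Ballots that rank only the top few candidates are examples. More generally, $B$ is an *interval order* if $xy,zu\in B$ implies $xu\in B$ or $zy\in B$. Such ballots arise when an agent reports a range of utilities for each candidate.

**Theorem 5.** *In the tie-free setting, let $\mathcal L$ be nonempty and closed under renaming candidates. Then $\Pi(\mathcal G,\mathcal L)$ is NP-complete if $\mathcal G$ has the pattern in the table, and is in P otherwise.*

| Format | Pattern |
|---|---|
| Some ballot is not an interval order | A corner |
| All ballots are interval orders, but not all are weak orders | A corner of the form $\{ab,bc\}$ |
| All ballots are weak orders, and the largest class has size $k$ | A critical directed cycle of length at most $k$ |

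**Proof:** We use Theorems 3 and 4. Let $D$ be a minimal critical set of open arcs that is inconsistent with some $B\in\mathcal L$. Its arcs $a_1b_1,\dots,a_tb_t$, with $t\ge2$, lie in this order on a simple cycle of $B\cup D$. Thus $b_i=a_{i+1}$ or $b_ia_{i+1}\in B$, with indices modulo $t$. Any two of these arcs form a corner.

Suppose that $B$ is an interval order and that $b_i\ne a_{i+1}$ for all $i$. From $b_1a_2,b_2a_3\in B$ we get $b_1a_3\in B$ or $b_2a_2\in B$. The first makes $D\setminus\{a_2b_2\}$ inconsistent, and the second contradicts openness. So two arcs of $D$ are consecutive. If $B$ is a weak order, the cycle must stay in one class, so $D$ itself is a cycle of length at most $k$.

Conversely, a ballot that is not an interval order has arcs $xy,zu$ on four distinct candidates with $yz,ux$ open. The set $\{yz,ux\}$ is inconsistent with it. A ballot that is not a weak order has an arc $xy$ with $yz,zx$ open, and $\{yz,zx\}$ is inconsistent with it. This also applies to every ballot that is not an interval order. Finally, a class of size $k$ holds open cycles of every length from 3 to $k$. In each case, renaming places the inconsistent set on the given pattern. $\Box$

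Theorems 1 and 5 give the law stated in the introduction. With arbitrary ballots and odd total weight, either the answer can be read from the majority graph or the problem is NP-complete.

Restricted ballots can help. For example, reversing a cycle preserves every candidate's number of wins. So, for fixed $m$ and odd total weight, every question about these numbers is polynomial on weak orders.

## Possible and necessary winners

In this section and the next, $m$ is fixed and the total weight is odd. Ballots are arbitrary unless a format is mentioned.

### Uncertain agendas

**Theorem 6.** *Let $\mathcal L$ be nonempty and closed under renaming candidates.*

1. *Deciding whether $c\in WP(P)$ is in P if $\mathcal L$ consists of weak orders, and is NP-complete otherwise.*
2. *For $m\le4$, the set $SP(P)$ is determined by $M(P)$ and is polynomial to compute.*
3. *For $m\ge5$, deciding whether $c\in SP(P)$ is in P if $\mathcal L$ consists of interval orders, and is coNP-complete otherwise.*

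**Proof:** For the first item, Example 1 gives a corner with consecutive arcs. Reversing a directed cycle preserves reachability, so no cycle is critical. Now apply Theorem 5.

For the other items, let $\mathcal G$ be the tournaments with $c$ outside the top cycle. In such a tournament, let $Z$ be the set of candidates reachable from $c$, including $c$, and let $Y$ be the rest. Everyone in $Y$ beats everyone in $Z$. Every arc of a critical set must therefore go from $Y$ to $Z$. In particular, no corner has consecutive arcs.

The tail of a critical arc must reach all of $Y$. So a corner needs two candidates in the top cycle, which forces $|Y|\ge3$. It also needs two heads, which forces $|Z|\ge2$. Hence there is no corner for $m\le4$, and Theorem 1 applies.

For $m\ge5$, let $Y$ be a 3-cycle that beats everyone else, and let $c$ beat all the other candidates outside $Y$. Any two arcs leaving $Y$ with different tails and different heads form a corner. Theorem 5 completes the proof. $\Box$

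### Fixed agendas

Elicitation can stop when the same candidate wins in all completions.

**Theorem 7.** *For a fixed agenda, deciding whether elicitation can stop is in P if $m=3$, or if $m=4$ and the agenda is fair. For every other agenda it is coNP-complete.*

**Proof:** The agendas listed are those whose proper subtrees all have at most two leaves. A candidate $c$ loses iff it is beaten by the winner $x$ of some subtree hanging from its path to the root. For these agendas, this is certified by $xc$ and at most one other arc with tail $x$. By Example 2 and Theorem 1, we can test each candidate for being a necessary winner.

In any other agenda, one subtree of the root has at least three leaves. Choose sibling leaves $a,b$ and another leaf $x$ in it, and a leaf $c$ in the other subtree. Let these four beat everyone else, with arcs $ab,xa,bx,xc,ca,cb$. Then $x$ wins, but $c$ wins if $ab$, $xc$ or both are reversed. So "$c$ loses" has a corner.

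Apply Lemma 1 to the trap that Theorem 4 builds from this corner. Candidate $c$ wins when all the incomplete ballots are completed to $\rho$, and it can lose iff there is a partition. Hence elicitation can stop iff there is no partition. The problem is in coNP, since two completions with different winners are a witness that we cannot stop. $\Box$

### Choosing among the agenda winners

Let a rule $f$ assign to each tournament a nonempty subset of its top cycle. It is *neutral* if it commutes with renaming candidates. It is *monotone* if a winner remains a winner when one of its defeats is reversed.

**Theorem 8.** *For $m\ge7$, deciding whether a candidate is a necessary winner is coNP-complete for every neutral and monotone rule of this kind. For $m\le6$, there is such a rule for which the problem is in P.*

**Proof:** Let $m\ge7$. By neutrality and Theorem 5, it suffices to find a corner of "$c$ loses" for one candidate $c$.

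Number seven candidates modulo 7. Let $i$ beat $i+1$, $i+2$ and $i+4$, and let these seven beat everyone else. Take a winner $c$, which is one of the seven. The candidates who beat $c$ form a 3-cycle $Y$. Assume that "$c$ loses" has no corner.

Reverse, one at a time, the arcs entering $Y$ from outside. None involves $c$. At the end, $c$ is outside the top cycle. So we meet a tournament $T$ and an arc $e=yz$, with $y\in Y$ and $z\notin Y\cup\{c\}$, such that $c$ loses in $T$ and wins in $T^{\{e\}}$.

Let $x\in Y\setminus\{y\}$. By monotonicity, $c$ wins in $T^{\{e,xc\}}$. Since $\{e,xc\}$ is not a corner, $c$ loses in $T^{\{xc\}}$. We may thus replace $T$ by $T^{\{xc\}}$ and repeat the argument with the remaining member of $Y$. We obtain a tournament in which $c$ loses, although only $y$ beats it. Let $w$ be the member of $Y$ that beats $y$. Then $cw,wy,yc$ is a cycle.

Now reverse, one at a time, each arc $g$ entering this cycle from outside. Its tail is not $y$ and its head is not $c$. Candidate $c$ continues to lose at each step. Otherwise $\{g,yc\}$ would be a corner, because reversing $yc$ makes $c$ a Condorcet winner.

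At the end, the top cycle is $\{c,w,y\}$, and rotating these three candidates is an automorphism of the tournament. By neutrality all three win, a contradiction.

For $m\le6$, select $c$ iff it has at most two defeats and no other candidate is a Condorcet winner. This rule is neutral and monotone. It selects someone, since a candidate with the fewest defeats qualifies. A candidate outside the top cycle is beaten by a Condorcet winner or by at least three candidates, so it is not selected. Finally, losing is certified by stars, so Theorem 1 applies. $\Box$

Neutrality cannot be dropped. Fix an order of the candidates and elect the first one who beats all later ones. This rule is monotone. Its winner is in the top cycle, since each earlier candidate is beaten by a later one. A candidate loses iff a later candidate beats it, or an earlier candidate beats all those after itself. Both events are certified by stars, so necessary winners are polynomial to compute.

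## Fair strong possible winners

Requiring a fair agenda moves the threshold of Theorem 6 by one candidate.

**Theorem 9.** *For $m\le5$, the set $FSP(P)$ is determined by $M(P)$ and is polynomial to compute. For $m\ge6$, deciding whether $c\in FSP(P)$ is coNP-complete.*

**Proof:** For $m=3$ every agenda is fair, so Theorem 6 applies.

For $m=4$ or $5$, we claim that $c$ wins under a fair agenda iff it beats at least two candidates and no other candidate is a Condorcet winner. These conditions are necessary, since every leaf has depth at least 2. Suppose that they hold. If nobody beats $c$, any agenda works. If only $y$ beats $c$, make $y$ the sibling of a candidate who beats it. Otherwise $m=5$ and exactly two candidates $y,z$ beat $c$, where we may assume that $y$ beats $z$. One of the remaining candidates $a,b$, say $a$, beats $y$. Then $c$ wins under $(((y,z),a),(c,b))$.

By the claim, losing under every fair agenda is certified by stars. So Theorem 1 applies.

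For $m=6$, take a cycle $y_1y_2,y_2y_3,y_3y_1$ and three further candidates $a,b,c$. Let $c$ beat $a$ and $b$, and let $a$ beat $b$. Let each $y_i$ beat $a$, $b$ and $c$, except that $b$ beats $y_1$.

All leaves of a fair agenda have depth 2 or 3. To win, $c$ must therefore meet exactly $a$ and $b$. As $a$ beats no $y_i$, the subtree won by $b$ must contain all three of them. Fairness then requires $b$ to beat two of them, which it does not. So $c$ loses under every fair agenda.

If $y_3a$ is reversed, $c$ wins under $((c,(a,y_3)),(b,(y_1,y_2)))$, whether or not $y_2b$ is reversed. If only $y_2b$ is reversed, $c$ wins under $((c,a),((b,y_1),(y_2,y_3)))$. Thus $\{y_3a,y_2b\}$ is a corner, and Theorem 5 applies.

For $m\ge7$, apply Theorem 8 to the rule that selects all candidates who win under some fair agenda. It is neutral, and it is monotone because the winner of an agenda never meets a candidate who beats it. $\Box$

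## Related work

The closest work is that of Pini et al. (2008), which builds on Lang et al. (2007). Their results for Condorcet winners correspond to Example 2, and their hardness result for weak possible winners corresponds to Example 1. Pini et al. (2011) and Lang et al. (2012) continued the comparison of profiles and majority graphs, and the study of complexity, for particular notions of winner in voting trees. Aziz et al. (2015) studied possible and necessary winners of partial tournaments. Theorem 1 says exactly when an algorithm for partial tournaments is also correct for incomplete profiles of odd total weight.

Walsh (2008) proved that deciding whether elicitation can stop is polynomial for agendas with three candidates, and coNP-complete for certain agendas with four or more. He left open the fair agenda with four candidates. Theorem 7 covers all agendas. Bredereck et al. (2017) studied related questions for parliamentary procedures, and the rule described after Theorem 8 is a pairwise analogue of the successive procedure they consider.

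Possible and necessary winners are due to Konczak and Lang (2005). For unweighted votes and unboundedly many candidates, Xia and Conitzer (2011) classified many common rules. In that model, Betzler and Dorn (2010) and Baumeister and Rothe (2012) proved a dichotomy for pure scoring rules. Conitzer, Sandholm and Lang (2007) studied weighted coalitional manipulation with few candidates, where every ballot is complete or empty. Hemaspaandra and Hemaspaandra (2007) proved a dichotomy for that problem, again for scoring rules. Our results concern rules based on the majority graph and cover every class of partial ballots.

Lemma 1 generalizes the number partitioning reductions of Conitzer et al. (2007) and Pini et al. (2008). The addable arcs in Theorem 1 are the critical pairs of the dimension theory of partial orders, and the claim about their existence is standard there (Trotter 1992).

## Conclusions

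We have classified all questions about the final majority graph of an incomplete weighted profile with a fixed number of candidates. The main findings are as follows.

- For every format of ballots allowed alongside complete votes, each question is polynomial or NP-complete, even with ties.
- For arbitrary ballots and odd total weight, each question is either answered by the majority graph or NP-complete.
- In the latter setting, with at least seven candidates, necessary winners are hard to determine for every neutral and monotone majority-graph rule that selects from the top cycle.

The results also bear on the design of elicitation. With odd total weight, collecting only weak orders keeps both weak and strong possible winners tractable. Collecting interval orders still keeps strong possible winners tractable.

Our hardness results use weights written in binary, and they do not classify unweighted elections with unboundedly many candidates. The exponent in Theorem 3 grows very quickly with $m$, and it would be useful to reduce it. Another direction is to treat rules that use the sizes of the margins, where one swap can affect several of the comparisons that decide the outcome.
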